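# Confining the Spectrum of Jacobi Ensembles with Heavy-Tailed Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data, the probability of pushing all eigenvalues of an $N\times N$ Jacobi-MANOVA matrix between two walls decays at speed $N^2$, with a rate that is cubic in small displacements. We find how much larger this probability is for i.i.d. centred real entries whose tail is regularly varying with index $-\tau<-2$, or equals $\exp(-(\tau+o(1))t^{2q})$ with $0<q<1$. When both limiting aspect ratios exceed one, the speed falls to $N\log N$ and $N^{1+q}$ respectively. Planting large entries gives a lower bound on the probability, and we prove that its exponent is optimal for every single wall and for almost every pair of walls. Near the spectral edges the rate is linear in the displacement for one wall, but grows as its square root for two walls. Both constants are explicit.

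## 1. Introduction

The Jacobi ensemble is the classical random matrix model for comparing two samples. Let $X_1,X_2$ be independent matrices of sizes $M_1\times N$ and $M_2\times N$. Their entries are independent copies of $x/\sqrt N$, where $x$ is real with mean zero and variance one. With $W_i=X_i^TX_i$, the Jacobi matrix is $W_1(W_1+W_2)^{-1}$.

Throughout, $M_i/N\to m_i\in(1,\infty)$ and $m=m_1+m_2$. The limiting spectral density then has the natural boundaries
$$\zeta_\pm=m^{-2}\big(\sqrt{m_1(m-1)}\pm\sqrt{m_2}\big)^2 .$$
Tests based on the extreme eigenvalues involve the probability that the whole spectrum lies in $[\zeta_1,\zeta_2]$, namely
$$P_N(\zeta_1,\zeta_2)={\rm Prob}\big[\zeta_1(W_1+W_2)\preceq W_1\preceq\zeta_2(W_1+W_2)\big].\tag{1}$$

For Gaussian entries, Ramli, Katzav and Pérez Castillo [1] computed $\lim N^{-2}\log P_N$ by the Coulomb gas method. Their rate vanishes cubically at the natural boundaries, matching the Tracy–Widom law of Johnstone [2]. Wang and Zeng [3] have given a rigorous proof of the formula, and finer one-wall expansions are known for complex Gaussian entries [4]. The Tracy–Widom law extends to non-Gaussian entries with all moments finite [5], so one may ask how much of [1] extends as well.

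The closest work on heavy tails is that of Bordenave and Caputo [6]. They showed that, for stretched exponential tails, order $N$ large entries govern the large deviations of the spectral measure of a Wigner matrix. Groux [7] treated sample covariance matrices, and Augeri [8] treated upward deviations of the largest Wigner eigenvalue. We use the mechanism of [6]. These results do not, however, cover power laws or the event (1), which constrains every eigenvalue through two inequalities between noncommuting matrices.

The purpose of this paper is to determine the decay of (1) under either of the following hypotheses.

- **(P)** ${\rm Prob}[|x|>t]$ is regularly varying with index $-\tau$, where $\tau>2$. Put $q=0$ and $v_N=(\tau/2-1)N\log N$.
- **(W)** $-\log{\rm Prob}[|x|>t]\sim\tau t^{2q}$, where $\tau>0$ and $0<q<1$. Put $v_N=\tau N^{1+q}$.

Student laws of finite variance satisfy (P), and the Laplace law satisfies (W). The rate function $\Psi$ is the value of a variational problem over measures on the quadrant, stated in (7) below. We write $\Psi_-$ for its limit as the walls approach $\zeta_1,\zeta_2$ from outside.

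**Theorem 1.** *Assume (P) or (W). For $0\le\zeta_1<\zeta_2\le1$,*
$$\Psi_-\le\liminf\frac{-\log P_N}{v_N}\le\limsup\frac{-\log P_N}{v_N}\le\Psi<\infty .$$
*If $\zeta_1>\zeta_-$ or $\zeta_2<\zeta_+$, then $\Psi_->0$. Moreover $\Psi_-=\Psi$ if $\zeta_1=0$ or $\zeta_2=1$, and for all but countably many pairs with any given sum $\zeta_1+\zeta_2$.*

Put ${\rm logit}\,\zeta=\log(\zeta/(1-\zeta))$ and
$$\kappa_q=q^{-q}(1-q)^{q-1},\qquad\kappa_0=1,\qquad\varrho=\sqrt{\frac{m-1}{m_1m_2}} .$$

**Theorem 2.** *Under (P), for $0<\zeta\le\zeta_+$,*
$$\lim_{N\to\infty}\frac{-\log P_N(0,\zeta)}{N\log N}=\Big(\frac\tau2-1\Big)\left[1-\frac{\big(\sqrt{(m-1)\zeta}-\sqrt{m_1}\big)_+^2}{1-\zeta}\right].\tag{2}$$
*Under (W), $\Psi(0,\zeta)$ is the one-variable minimum (16). In both cases, as $h={\rm logit}\,\zeta_+-{\rm logit}\,\zeta\downarrow0$,*
$$\Psi(0,\zeta)\sim\kappa_q\,m_2^{(1+q)/2}\zeta_+^{(1-q)/2}\,h .\tag{3}$$

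**Theorem 3.** *Assume (P) or (W). Let $h_1={\rm logit}\,\zeta_1-{\rm logit}\,\zeta_-$ and $h_2={\rm logit}\,\zeta_+-{\rm logit}\,\zeta_2$ be nonnegative. As $h_1+h_2\downarrow0$,*
$$\Psi_-(\zeta_1,\zeta_2)\sim\Psi(\zeta_1,\zeta_2)\sim\kappa_q\,(m_1^q+m_2^q)\sqrt{\frac{h_1+h_2}{2\varrho}} .\tag{4}$$

Thus the Gaussian exponent $3$ is replaced by $1$ for one wall and by $1/2$ for two. Formula (4) holds even when $h_1=0$. A wall resting at the natural lower boundary has zero rate on its own, yet it changes the cost of pushing the upper boundary from order $h$ to order $\sqrt h$.

Section 2 sets up the variational problem. Section 3 gives the construction and proves that it cannot be improved. Section 4 evaluates the rate function case by case, and Section 5 concludes. The appendices contain the estimates on the entries and some identities.

## 2. Jacobi Ensembles with Heavy Tails: some preliminaries

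We write $X$ for $X_1$ stacked above $X_2$, and split other matrices of this shape in the same way. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. When $q=0$, the power $s^q$ means $1_{s>0}$.

An upper wall at $\zeta$ is the condition
$$Q_\zeta(X):=\zeta W_2-(1-\zeta)W_1\succeq0 .$$
Exchanging the indices $1$ and $2$ turns a lower wall at $\zeta_1$ into an upper wall at $1-\zeta_1$, and turns $\zeta_+$ into $1-\zeta_-$.

A *profile* is a finitely supported probability measure $\nu$ on pairs $(s_1,s_2)\in[0,\infty)^2$. It records the squared sizes of the large entries in a column of $X_1$ and in the same column of $X_2$. Its *cost* is $\mathcal C(\nu)=\int(s_1^q+s_2^q)\,d\nu$.

Let $b\in\mathbb R$ and $c>0$ be such that $\xi=b+s_2-cs_1$ is positive on the support of $\nu$, and set
$$I_0=\int\frac{d\nu}\xi,\qquad I_1=\int\frac{s_1\,d\nu}\xi,\qquad I_2=\int\frac{s_2\,d\nu}\xi=1-bI_0+cI_1.\tag{5}$$
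We say that $\nu$ *clears* the upper wall $\zeta\in(0,1)$ if there are such $b,c$ and some $u\in(0,1)$ with
$$\frac{1+cu}{1+c}\le\zeta,\qquad I_0<u,\qquad(1-u)b+c(1+c)I_1+cm_1<m_2-1.\tag{6}$$
Clearing a lower wall is defined by the exchange of indices. Walls at $0$ and $1$ impose no condition. The rate function is
$$\Psi(\zeta_1,\zeta_2)=\inf\{\mathcal C(\nu):\nu\text{ clears both walls}\},\tag{7}$$
and $\Psi_-=\lim_{\epsilon\downarrow0}\Psi(\max(\zeta_1-\epsilon,0),\min(\zeta_2+\epsilon,1))$.

Lowering $c$ preserves the last two inequalities in (6). We may therefore assume equality in the first, which then reads $\zeta=u+(1-\zeta)/c$.

**Lemma 4.** *If $\nu$ clears the upper wall $\zeta$, the parameters can be chosen so that $\xi>0$, $\zeta=u+(1-\zeta)/c$, $I_0<u$ and*
$$b+I_2+c^2I_1<m_2-cm_1.\tag{8}$$

*Proof.* By (5), inequality (8) is the last inequality of (6) with $u$ replaced by $I_0$. It follows at once if $b\le0$.

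If $b>0$, replace $(b,c)$ by $(tb,tc)$ and $u$ by $u_t=\zeta-(1-\zeta)/(tc)$, and decrease $t$ from $1$. The new $\xi$ is at least $t$ times the old one, and $(1-u_t)tb=(1-\zeta)(1+tc)b/c$. Hence the last inequality of (6) keeps its margin. Since $u_t$ decreases to zero, there is a first $t$ at which $I_0=u_t$. Stop just before it. ∎

The form (6) is the one to which the next inequality applies.

**Lemma 5.** *Let $B\succ D\succeq0$, with eigenvalues $\beta_j$ and $\delta_j$ in decreasing order. Then $\beta_j>\delta_j$, and*
$$\sum_j\frac1{\beta_j-\delta_j}\le{\rm tr}(B-D)^{-1},\qquad\sum_j\frac{\delta_j}{\beta_j-\delta_j}\le{\rm tr}\,D(B-D)^{-1}.$$

*Proof.* Positivity is Weyl's monotonicity. By continuity we may assume $D\succ0$. Lidskii's theorem says that $(\beta_j-\delta_j)$ is majorized by the eigenvalues of $B-D$. The Gel'fand–Naimark theorem says that $(\log(\delta_j/\beta_j))$ is majorized by the logarithms of the eigenvalues of $B^{-1}D$ (see [9, Section III.4] for both). Apply the convex functions $1/t$ on $t>0$ and $e^t/(1-e^t)$ on $t<0$, respectively. ∎

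Finally, we linearize the constraint. A block matrix
$$K=\begin{pmatrix}d_0&B_1^T&B_2^T\\B_1&d_1&0\\B_2&0&-d_2\end{pmatrix}\tag{9}$$
with scalar diagonal blocks has Schur complement $\Omega=d_0+B_2^TB_2/d_2-B_1^TB_1/d_1$. When the inverses exist,
$$K^{-1}={\rm diag}(0,d_1^{-1},-d_2^{-1})+V\Omega^{-1}V^T,\qquad V^T=(I,\,-B_1^T/d_1,\,B_2^T/d_2).\tag{10}$$
For real $d_0$ and $d_1,d_2>0$, the inertia of $K$ is that of $\Omega$ together with $M_1$ positive and $M_2$ negative eigenvalues.

Let $H(X)$ be (9) with $B=X$ and $(d_0,d_1,d_2)=(0,\frac1{1-\zeta},\frac1\zeta)$, so that $\Omega=Q_\zeta(X)$. The projections on the three blocks are $\Pi_0,\Pi_1,\Pi_2$.

## 3. Analytics: The Planting Approach

### 3.1 The construction

We prove $\limsup(-\log P_N)/v_N\le\Psi$. Fix a profile $\nu$ that clears both walls. Choose points $(s_1(j),s_2(j))$, $j\le N$, in its support, with empirical law tending to $\nu$.

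A *pattern* assigns, for $i=1,2$, distinct rows of $X_i$ to the columns $j$ with $s_i(j)>0$. Let $A$ have entries $\pm\sqrt{s_i(j)}$ in these positions and zeros elsewhere. Then $A_i^TA_i={\rm diag}(s_i(j))$. All estimates below are uniform in the pattern and the signs. We treat an upper wall $\zeta<1$, the lower wall being symmetric.

**Gaussian background.** Gordon's inequality [10] concerns centred Gaussian arrays with equal variances that satisfy
$$\mathbb E\,\mathsf X_{ij}\mathsf X_{ik}\ge\mathbb E\,\mathsf Y_{ij}\mathsf Y_{ik},\qquad\mathbb E\,\mathsf X_{ij}\mathsf X_{lk}\le\mathbb E\,\mathsf Y_{ij}\mathsf Y_{lk}\quad(i\ne l).$$
For any constants $a_{ij}$, it states that $\min_i\max_j(\mathsf Y_{ij}+a_{ij})$ stochastically dominates $\min_i\max_j(\mathsf X_{ij}+a_{ij})$. It extends to compact index sets by continuity.

Let the matrix $G$, the vectors $w_0$ and $w=(w_1,w_2)$, and the scalar $\gamma$ have independent $\mathcal N(0,1/N)$ entries. For unit vectors $v,y_1,y_2$, put $y=(\sqrt{1-\zeta}\,y_1,\sqrt\zeta\,y_2)$. Take $i=(v,y_1)$, $j=y_2$ and
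$$\mathsf Y=\langle y,Gv\rangle+\gamma,\qquad\mathsf X=\langle y,w\rangle+\langle w_0,v\rangle,\qquad a=\langle y,Av\rangle .$$
The covariance of $\mathsf Y$ exceeds that of $\mathsf X$ by $(1-\langle v,v'\rangle)(1-\langle y,y'\rangle)/N$, so the inequality applies. Up to the negligible term $\gamma$, the minimum over $v$ of $\sqrt\zeta|(A_2+G_2)v|-\sqrt{1-\zeta}|(A_1+G_1)v|$ therefore dominates the minimum of
$$\sqrt\zeta\,|A_2v+w_2|-\sqrt{1-\zeta}\,|A_1v+w_1|-|\langle w_0,v\rangle| .\tag{11}$$

Take $b,c,u$ from Lemma 4. Since $\zeta=u+(1-\zeta)/c$, Cauchy–Schwarz bounds the square of the sum of the two subtracted terms by $\zeta\big(c|A_1v+w_1|^2+\langle w_0,v\rangle^2/u\big)$.

Put $\Xi=b+A_2^TA_2-cA_1^TA_1$ and $\ell=A_2^Tw_2-cA_1^Tw_1$. For $|v|=1$,
$$|A_2v+w_2|^2-c|A_1v+w_1|^2-\frac{\langle w_0,v\rangle^2}u=v^T\Big(\Xi-\frac{w_0w_0^T}u\Big)v+2\ell^Tv+|w_2|^2-c|w_1|^2-b .$$
The law of large numbers gives, in probability,
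$$w_0^T\Xi^{-1}w_0\to I_0<u,\qquad w_0^T\Xi^{-1}\ell\to0,\qquad\ell^T\Xi^{-1}\ell\to I_2+c^2I_1 .$$
Minimizing the quadratic expression over all $v\in\mathbb R^N$ thus gives $m_2-cm_1-b-I_2-c^2I_1+o(1)$, which is positive by (8).

The terms of (11) are bounded with probability tending to one, so (11) is bounded below by a positive constant. Hence, for some $\delta>0$, we have $Q_\zeta(A+G)\succeq\delta$ with probability tending to one. By (10), the inverse of $H(A+G)+t\Pi_0$ is then bounded uniformly in $t\ge0$.

**General background.** Choose $p>2$ with $\mathbb E|x|^p<\infty$, and choose $a\in(1/p,1/2)$. Let $\sqrt N\,Y$ have i.i.d. entries distributed as $x$ conditioned on $|x|\le N^a$ and then standardized.

We use the spectrum universality theorem of Brailovskaya and van Handel [11]. Let $Z=Z_0+\sum_jZ_j$ be a $d\times d$ self-adjoint matrix, with $Z_0$ deterministic and the $Z_j$ independent, self-adjoint, centred and of norm at most $R$. Put
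$$\sigma^2=\|\mathbb E(Z-Z_0)^2\|,\qquad\sigma_*^2=\sup_{|v|=|v'|=1}\mathbb E|\langle v,(Z-Z_0)v'\rangle|^2 .$$
With probability at least $1-de^{-t}$, the spectra of $Z$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$, where $C$ is universal.

For $H(A+Y)$ we have $\sigma=O(1)$, $\sigma_*=O(N^{-1/2})$ and $R=O(N^{a-1/2})$, so this distance tends to zero in probability. In particular $\|A+Y\|\le C_1$ with probability tending to one, for a constant $C_1$.

Now apply the theorem to $H(A+Y)+t\Pi_0$ on a sufficiently fine finite grid of $t\in[0,(C_1+1)^2]$. We obtain $\delta_1\in(0,1)$ such that, with probability tending to one, this matrix has no eigenvalue in $[-\delta_1,\delta_1]$ for any $t$ in the interval. If $\|X-A-Y\|\le\delta_1$, then $Q_\zeta(X)+t$ is invertible throughout the interval. Since $Q_\zeta(X)\succeq-(C_1+1)^2$, it follows that $Q_\zeta(X)\succ0$.

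**Counting.** For each pattern consider the event that every planted entry of $X$ has modulus in $(\sqrt{s_i(j)},\sqrt{s_i(j)}+\delta_1/4]$, and every other entry has modulus at most $N^{a-1/2}$. For large $N$ these events are disjoint.

Condition on one of them, give $A$ the signs of the planted entries, and fill the planted positions of the background with independent copies. The truncated law has mean $O(N^{-a(p-1)})=o(N^{-1/2})$ and variance $1+o(1)$. The planted positions form a matching in each block. Therefore
$$\|X-A-Y\|\le\delta_1/2+o(1)(1+\|Y\|),$$
and (1) holds with conditional probability tending to one.

Let $n$ be the number of planted entries. There are $\exp(n\log N+O(N))$ patterns, and the restriction on the other entries has probability $e^{-o(N)}$. A planted entry has probability $N^{-\tau/2+o(1)}$ under (P), and $\exp(-(\tau+o(1))N^qs_i(j)^q)$ under (W). In both cases
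$$P_N\ge\exp\big(-(\mathcal C(\nu)+o(1))v_N\big).$$

### 3.2 Isolating the large entries

For the converse, let $A$ now keep the entries of $X$ of modulus greater than $1/\log N$, with zeros elsewhere. Put $S_i=A_i^TA_i$ and $\mathcal C(A)=N^{-1}\sum|A_{lj}|^{2q}$.

For ${\rm Im}\,z>0$ and $k=0,1,2$, define
$$g_k=N^{-1}{\rm tr}\,\Pi_k(H(X)-z)^{-1},\qquad\Sigma=(g_1+g_2)\Pi_0+g_0(\Pi_1+\Pi_2),$$
$$K(z)=H(A)-z-\Sigma,\qquad e_k=g_k-N^{-1}{\rm tr}\,\Pi_kK(z)^{-1}.$$
Note that ${\rm Im}\,K(z)\preceq-{\rm Im}\,z$. The $e_k$ are the errors in the matrix Dyson equation for $H(X)$.

Call a probability *negligible* if it is $O(e^{-Cv_N})$ for every $C$. The following lemma is proved in Appendix A.

**Lemma 6.** *Fix $L,\delta>0$, $\zeta\in(0,1)$ and $z$ with ${\rm Im}\,z>0$.*

*(a) ${\rm Prob}[\mathcal C(A)>L]\le e^{-(L-o(1))v_N}$.*

*(b) Outside an event of negligible probability, $\mathcal C(A)\le L$ implies $\|X-A\|_2^2\le2mN$ and $\max_k|e_k(z)|\le\delta$.*

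Suppose that $\liminf(-\log P_N)/v_N<L$. Lemma 6 and a diagonal argument give a subsequence of deterministic matrices $X$ in the event (1) such that:

- $\mathcal C(A)\le L$ and $\|X-A\|_2^2\le2mN$;
- for each nontrivial wall, $e_k(z)\to0$ on a dense subset of the upper half-plane.

The $e_k$ are analytic and locally bounded, so the convergence is locally uniform. It remains to deduce that $\Psi_-\le L$.

### 3.3 Optimality of the construction

Consider an upper wall $\zeta<1$ and fix a small $\epsilon>0$. Constants may depend on $\zeta$ and $\epsilon$.

Since $Q_\zeta(X)\succeq0$, the matrix $H(X)$ has exactly $M_2$ negative eigenvalues. By interlacing they are all at most $-1/\zeta$. Hence $g_k$ and $g_k'$ are bounded on the line ${\rm Re}\,z=-\epsilon$, and $g_k(-\epsilon)$ is real. Also $g_0(-\epsilon)>0$, because the Schur complement of $H(X)+\epsilon$ is at least $Q_\zeta(X)+\epsilon$. Put $K_0=K(-\epsilon)$.

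**Step 1: the inertia of $K_0$.** We use an approximate form of the principle that a solution of the Dyson equation counts the eigenvalues below a gap; compare the band mass formula of [12]. With arguments of logarithms in $(-\pi,0)$, set
$$D(z)=N^{-1}{\rm tr}\log K(z)+g_0(g_1+g_2)-N^{-1}{\rm tr}\log(H(X)-z).$$
Differentiation gives
$$D'=(1+g_1'+g_2')e_0+(1+g_0')(e_1+e_2)\to0 .$$
On matrices with imaginary part at most $-\eta$, the function ${\rm tr}\log$ is $\eta^{-1}$-Lipschitz in trace norm. Since $\|H(X)-H(A)\|_1\le CN$, we get $|D(z)|\le C/{\rm Im}\,z$ for ${\rm Im}\,z\ge1$. Hence $D(z)\to0$ for each $z$.

Now take $z=-\epsilon+i\eta$, where $\eta=\eta_N\to0$ so slowly that $D(z)\to0$ and $e_k(z)=o(\eta)$. Then $\|K(z)-K_0\|\le C\eta$, and
$$\|K(z)^{-1}\|_2^2\le\eta^{-1}\,{\rm Im\,tr}\,K(z)^{-1}\le CN.\tag{12}$$
For $\rho\ge\eta$, it follows that $K_0$ has at most $C\rho^2N$ eigenvalues in $[-\rho,\rho]$.

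By the resolvent identity, the bound $CN$ in (12) holds along the whole segment from $K(z)$ to $K_0-i\eta$. So ${\rm tr}\log$ changes by $O(\eta N)$ along that segment. Taking imaginary parts in $D(z)\to0$ gives
$${\rm Im\,tr}\log(K_0-i\eta)=-\pi M_2+o(N).$$
Each eigenvalue below $-\sqrt\eta$ contributes $-\pi+o(1)$, and all contributions are negative. Consequently
$$\#\{\text{eigenvalues of }K_0\text{ that are}\le\rho\}\le M_2+C\rho^2N+o(N)\qquad(\rho\ge\sqrt\eta).\tag{13}$$

**Step 2: the scalar equations.** The matrix $K(z)$ has the form (9), with $B=A$ and
$$d_0=-z-g_1-g_2,\qquad d_1=\frac1{1-\zeta}-z-g_0,\qquad d_2=\frac1\zeta+z+g_0 .$$
At $-\epsilon$ these numbers are bounded, and $d_2\ge1/2$. If $d_1\le\rho$, interlacing gives $M_1+M_2$ eigenvalues of $K_0$ that are at most $\rho$. By (13), $d_1$ is therefore bounded below by a positive constant.

Define
$$b=d_0d_2,\qquad c=d_2/d_1,\qquad u=g_0/d_2,\qquad\Xi=b+S_2-cS_1 .$$
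From here on, symbols without an argument are evaluated at $-\epsilon$. We have $0<u<1$. Since $d_1+d_2=1/(\zeta(1-\zeta))$, we also have
$$1-\frac{1+cu}{1+c}=(1-\zeta)(1-\epsilon\zeta).\tag{14}$$

Let $\sigma_0=N^{-1}{\rm tr}\,\Xi(z)^{-1}$ and $\sigma_i=N^{-1}{\rm tr}\,S_i\Xi(z)^{-1}$ for $i=1,2$. By (10) and $e_k(z)\to0$, up to errors $o(1)$,
$$g_0=d_2\sigma_0,\qquad d_1g_1=m_1+c\sigma_1,\qquad d_2g_2=\sigma_2-m_2,\qquad\sigma_2=1-b\sigma_0+c\sigma_1 .$$
Substituting in $b=d_2(\epsilon-g_1-g_2)$ yields
$$\sigma_0=u+o(1),\qquad(1-u)b+c(1+c)\sigma_1+cm_1=m_2-1+\epsilon d_2+o(1).\tag{15}$$

**Step 3: removing $o(N)$ directions.** The $S_i$ need not be bounded, so we normalize by $T=(I+S_1+S_2)^{-1/2}$. Put $\hat\Xi=T\Xi T$ and $\hat\Xi(z)=T\Xi(z)T$. Then $\|\hat\Xi(z)-\hat\Xi\|\le C\eta$. The matrix obtained by stacking $T,A_1T,A_2T$ is an isometry, so (10) and (12) give $\|\hat\Xi(z)^{-1}\|_2^2\le CN$.

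Take $\rho=\sqrt\eta$. By (13), the Schur complement of $K_0-\rho$ has only $o(N)$ nonpositive eigenvalues. That complement satisfies
$$d_0-\rho+\frac{S_2}{d_2+\rho}-\frac{S_1}{d_1-\rho}\preceq\frac\Xi{d_2}-\frac\rho C\,T^{-2}.$$
So all but $o(N)$ eigenvalues of $\hat\Xi$ exceed a constant multiple of $\rho$. Let $P$ be the spectral projection onto these eigenvalues, and let $\hat\Gamma$ be the inverse of $\hat\Xi$ on the range of $P$, extended by zero. Then
$$\hat\Xi(z)^{-1}-\hat\Gamma=\hat\Xi(z)^{-1}\big[I-P+(\hat\Xi-\hat\Xi(z))\hat\Gamma\big]$$
has trace norm $o(N)$, by Cauchy–Schwarz. Since $T^2$ and $TS_1T$ have norm at most one, the matrix $\Gamma=T\hat\Gamma T$ satisfies
$$N^{-1}{\rm tr}\,\Gamma=\sigma_0+o(1),\qquad N^{-1}{\rm tr}\,S_1\Gamma=\sigma_1+o(1).$$

The compression of $\Xi$ to $E=T({\rm ran}\,P)$ is positive definite, and $\Gamma$ is its inverse extended by zero. Equivalently,
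$$y^T\Gamma y=\sup_{v\in E}\,(2y^Tv-v^T\Xi v).$$
Thus both traces can only decrease when $E$ is replaced by a subspace.

**Step 4: rearrangement.** Intersect $E$ with the corresponding subspace for the other wall, if that wall is nontrivial. The result has dimension $N-o(N)$. Let $s_i(j)$ be the eigenvalues of the compression of $S_i$ to it, in decreasing order. Let $\nu$ be the empirical law of the pairs $(s_1(j),s_2(j))$. The same pairing serves for both walls.

Apply Lemma 5 to the compressions of $b+S_2$ and $cS_1$. Together with (15), it shows that $\xi>0$, that $I_0\le u+o(1)$, and that
$$(1-u)b+c(1+c)I_1+cm_1\le m_2-1+\epsilon d_2+o(1).$$

Put $\epsilon'=\epsilon/(\zeta(1-\zeta))$, so that $\epsilon d_2=\epsilon cd_1\le\epsilon'c$. Replacing $c$ by $(1-\epsilon')c$ lowers the left side by at least $\epsilon'cm_1$. Since $m_1>1$ and $c$ is bounded below, this leaves a fixed positive margin. Raising $u$ by $o(1)$ then gives both strict inequalities in (6). By (14), $\nu$ clears any prescribed wall $\zeta'>\zeta$ once $\epsilon$ is small and $N$ is large. The same holds for the lower wall.

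Finally, interlacing, concavity and subadditivity give
$$\sum_js_i(j)^q\le{\rm tr}\,S_i^q\le\sum_j\big((S_i)_{jj}\big)^q\le\sum_{l,j}|(A_i)_{lj}|^{2q}.$$
For $q=0$ this says that a rank is at most the number of nonzero entries. Hence $\mathcal C(\nu)\le L+o(1)$, and so $\Psi_-\le L$. This proves the two bounds on $P_N$ in Theorem 1.

## 4. The Constrained Rate Function

First, $\Psi$ is finite. Choose $r$ strictly between $\zeta_1/(1-\zeta_1)$ and $\zeta_2/(1-\zeta_2)$, and let $\nu$ be the point mass at $(rL,L)$. For large $L$, conditions (6) hold with $b=-\sqrt L$, any fixed $c\in((1-\zeta_2)/\zeta_2,1/r)$, and $u=\zeta_2-(1-\zeta_2)/c$. The lower wall is symmetric.

Next, $\Psi$ is monotone along each line on which $\zeta_1+\zeta_2$ is constant. So $\Psi_-=\Psi$ at all but countably many points of that line. The remaining assertions of Theorem 1 follow from Case 1 below, by symmetry and monotonicity.

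We shall use the weighted arithmetic–geometric mean inequality
$$t^q\ge\kappa_q\,\frac t{1+t}\qquad(t\ge0).\tag{AG}$$
Equality holds at $t=(1-q)/q$, or in the limit $t\to\infty$ when $q=0$.

### 4.1 Case 1: $\zeta_1=0$ – a single barrier

For $u>0$ define
$$\psi(u,b)=\begin{cases}(1/u-b)^q,&bu\le q,\\ \kappa_q\,b^q\,(1-bu)_+,&bu>q.\end{cases}$$
We claim that
$$\Psi(0,\zeta)=\inf_{c>(1-\zeta)/\zeta}\psi(u_c,b_c),\qquad u_c=\zeta-\frac{1-\zeta}c,\qquad b_c=\frac{m_2-1-cm_1}{1-u_c}.\tag{16}$$

The function $\psi(\cdot,b)$ is nonincreasing and convex. Indeed, for $q>0$ the first branch has derivative $-q(1-bu)^{q-1}u^{-1-q}$, which increases for $bu\le q$, and the second branch is the positive part of its tangent at $bu=q$. The case $q=0$ is immediate. By (AG), $s^q\ge\psi(1/(b+s),b)$ whenever $s\ge0$ and $b+s>0$.

Conditions (6) with $u=u_c$ imply $b<b_c$, and hence $\int(b_c+s_2)^{-1}d\nu<u_c$. Jensen's inequality gives $\int s_2^q\,d\nu\ge\psi(u_c,b_c)$.

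Conversely, take $s_1=0$. On the first branch take $s_2=1/u-b$. On the second, mix $s_2=0$ with $s_2=b(1-q)/q$, or with an arbitrarily large value if $q=0$. This achieves $I_0\le u$ at a cost arbitrarily close to $\psi(u,b)$. Doing so with $u,b$ slightly below $u_c,b_c$ gives (6) and proves (16).

Put $f=\zeta/(1-\zeta)$ and $y=1+c$. Then
$$b_cu_c=(m-1)f+m_1(1+f)-m_1fy-\frac{(m-1)(1+f)}y .$$
This is negative on the allowed range of $c$ unless $(m-1)\zeta>m_1$. In that case its unique maximum over $y>0$ lies in the allowed range. Therefore
$$n(\zeta):=\sup_c\,(b_cu_c)_+=\Big(\sqrt{(m-1)f}-\sqrt{m_1(1+f)}\Big)_+^2=\frac{\big(\sqrt{(m-1)\zeta}-\sqrt{m_1}\big)_+^2}{1-\zeta}.$$
The function $n$ is strictly increasing where it is positive, and $n(\zeta_+)=1$. For $q=0$, (16) gives $\Psi(0,\zeta)=(1-n(\zeta))_+$, which is continuous. This proves (2).

For $q>0$, the expression in (16) tends to infinity at both ends of the range of $c$, locally uniformly in $\zeta$. So the infimum is attained, is continuous in $\zeta$, and is positive exactly when $\zeta<\zeta_+$.

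As $\zeta\uparrow\zeta_+$, the minimizers converge to the unique point where $b_cu_c=1$. By Appendix B, $b_c=b_+=\sqrt{m_2/\zeta_+}$ at that point. Hence
$$\Psi(0,\zeta)\sim\kappa_qb_+^q\,(1-n(\zeta)).$$
At $\zeta_+$ we have $dn/d\log f=1+\sqrt{m_1(1-\zeta_+)}=m_2/b_+$. This gives (3) and completes the proofs of Theorems 1 and 2. ∎

### 4.2 Case 2: two barriers near the natural boundaries

We prove (4) for $\Psi$ in the wider cone $|h_1|+|h_2|\le2(h_1+h_2)$. This also gives it for $\Psi_-$ when $h_1,h_2\ge0$. The symbol $[1]$ denotes a factor tending to one, possibly different at each occurrence.

**An expansion.** Suppose that equality holds in (8), with $b>0$ and $I_0<1$, and put $k_i=bI_i/m_i$ for $i=1,2$. Using (5), we obtain
$$\frac{1+cI_0}{c(1-I_0)}=F(c)\,\frac{1-p_2k_2}{1-p_1k_1},\qquad F(c)=\frac{m_2-c(m_1-1)}{c(m_2-1-cm_1)},$$
where
$$p_1=\frac{m_1c(1+c)}{b(m_2-1-cm_1)},\qquad p_2=\frac{m_2(1+c)}{b(m_2-c(m_1-1))},\qquad p_1-p_2=\frac{c(1+c)}b(\log F)'(c).$$
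By Appendix B, $F$ has its unique minimum $\zeta_+/(1-\zeta_+)$ at a point $c_+$, and $b_+=m_2-c_+m_1$.

Let $(b,c,k_1,k_2)\to(b_+,c_+,0,0)$, and write $c=c_+(1+\varrho\delta)$. The identities of Appendix B give
$$p_i\to1,\qquad p_1-p_2=[1]\,2\varrho\delta,\qquad\log\frac{F(c)}{F(c_+)}=[1]\,\varrho\delta^2 .$$
The mean value theorem now yields
$$\log\frac{1+cI_0}{c(1-I_0)}-{\rm logit}\,\zeta_+=[1](k_1-k_2)+[1]\,\varrho\delta^2+[1]\,2\varrho\delta k_2 .\tag{17}$$

**Upper bound.** Fix $t>0$. For small $\theta$ and bounded $d$, let $\nu$ put mass $\theta$ at $(m_1(t+\theta d),m_2t)$ and the rest at the origin. Set $k=\theta t/(1+t)$ and $\delta=-k$.

The implicit function theorem gives $b=b_++O(\theta)$ with equality in (8). Then $k_2=k+O(\theta^2)$ and $k_1-k_2=\theta^2d/(1+t)+O(\theta^3)$. With $u=I_0$, the last two conditions of (6) hold as equalities. They become strict if we lower $c$ slightly and then raise $u$ by a smaller amount.

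By (17) and its mirror image, $\nu$ clears walls with displacements
$$\varrho k^2+\frac{\theta^2d}{1+t}+o(\theta^2)\quad\text{(lower)},\qquad\varrho k^2-\frac{\theta^2d}{1+t}+o(\theta^2)\quad\text{(upper)}.$$
Given $\epsilon>0$, choose $\theta$ and $d$ so that $2\varrho k^2=(1+\epsilon)(h_1+h_2)$ and $2\theta^2d/(1+t)=h_1-h_2$. Then $d$ is bounded, and both walls are cleared when $h_1+h_2$ is small. The cost is
$$[1]\,k\,(m_1^q+m_2^q)\,t^{q-1}(1+t).$$
Optimizing $t$ by (AG) and letting $\epsilon\to0$ gives the upper bound in (4).

**Lower bound.** Take profiles that clear both walls, with $h_1+h_2\to0$. We may assume that their cost $\mathcal C$ tends to zero. Choose parameters by Lemma 4, and increase $b$ until (8) is an equality. The inequality $I_0<u$ persists.

We first locate the parameters. Since $s_2\to0$ in $\nu$-probability and $\xi\le b+s_2$, for each $\epsilon>0$ we have $u(b+\epsilon)\ge1-o(1)$. The parameters are bounded and $c\ge(1-\zeta_2)/\zeta_2$. Every limit point therefore satisfies
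$$1<\frac1u\le b\le m_2-cm_1,\qquad\frac{\zeta_+}{1-\zeta_+}=\frac{1+cu}{c(1-u)}\ge F(c).$$
This forces $c=c_+$ and $1/u=b=b_+$. Equality in (8) then gives $I_1,I_2\to0$, so (17) applies.

The left side of (17) is less than $-h_2$. Completing the square in $\delta$ gives
$$[1]\,h_2+k_1-k_2\le[1]\,\varrho k_2^2 .$$

Write $t_i=s_i/m_i$ and $d=t_1-t_2$. Then $k_i=\int t_i\chi^{-1}d\nu$, where
$$\chi=\frac\xi b=1+(1+e)t_2-ad,\qquad a=\frac{cm_1}b,\qquad e=\frac{I_2+c^2I_1}b .$$
For the lower wall we likewise have $\chi'=1+(1+e')t_1+a'd$ and $k_i'=\int t_i\,d\nu/\chi'$. Here $a,a'$ are positive and bounded, and $e,e'\ge0$ tend to zero. Adding the inequalities for the two walls gives
$$[1](h_1+h_2)+\int\mathcal G\,d\nu\le[1]\,\varrho\,(k_2^2+k_1'^2),\qquad\mathcal G=d\Big(\frac1\chi-\frac1{\chi'}\Big).\tag{18}$$

The square root arises because $\mathcal G$ is almost nonnegative: to first order, large entries can shift the spectrum in the logit variable but cannot narrow it. To make this precise, put
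$$t=\min(t_1,t_2),\qquad\bar e=\max(e,e'),\qquad\omega=(t_1+t_2)\Big(\frac1\chi+\frac1{\chi'}\Big).$$
If $d\ge0$, then $\chi'-\chi\ge d-\bar et$ and $\chi'\ge1+t$. The case $d\le0$ is symmetric. Hence, on the whole support of $\nu$,
$$\mathcal G\ge\frac{|d|(|d|-\bar et)}{\chi\chi'}\ge-\bar e^2\omega .\tag{19}$$

Fix a small $\theta>0$, and let $B=\{|d|>\theta t,\ t_1+t_2>\theta\}$. Eventually $\bar e\le\theta/2$. On $B$ we have $|d|\ge\theta(t_1+t_2)/3$ and $\chi+\chi'\le C_\theta(t_1+t_2)$. The first inequality in (19) then gives $\mathcal G\ge\omega/C_\theta$ on $B$, after enlarging $C_\theta$.

Off $B$, both $\chi$ and $\chi'$ equal $(1+O(\theta))(1+t)$. Put $\Lambda=\kappa_q(m_1^q+m_2^q)$. Off $B$, each of the four ratios $t_i/\chi$ and $t_i/\chi'$ is at most
$$(1+O(\theta))\,\frac{s_1^q+s_2^q}\Lambda .$$
This follows from (AG) when $|d|\le\theta t$, and from $t_i\le\theta^{1-q}t_i^q$ when $t_1+t_2\le\theta$.

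Let $\omega_B=\int_B\omega\,d\nu$. It tends to zero, since $\int\omega\,d\nu=k_1+k_2+k_1'+k_2'$. Each of these four numbers is at most
$$\bar k=(1+O(\theta))\,\mathcal C/\Lambda+\omega_B ,$$
and $\bar e=O(\bar k)$. Therefore $\int\mathcal G\,d\nu\ge\omega_B/C_\theta-O(\bar k^3)$, and (18) gives
$$[1](h_1+h_2)\le[1]\,2\varrho\bar k^2-\omega_B/C_\theta .$$
Since $\bar k\to0$, the last term absorbs every term of $\bar k^2$ that contains $\omega_B$. Eventually, then,
$$h_1+h_2\le(1+O(\theta))\,2\varrho\,\mathcal C^2/\Lambda^2 .$$
Letting $\theta\to0$ proves Theorem 3. ∎

### 4.3 Case 3: a narrow central window

The lower bound in Case 1 used only $\int s_2^q\,d\nu$, and its mirror image uses only $\int s_1^q\,d\nu$. Since the one-wall rates are continuous,
$$\Psi_-(\zeta_1,\zeta_2)\ge\Psi(\zeta_1,1)+\Psi(0,\zeta_2).$$
Under (P), no profile costs more than $2$. Together with (2), this gives
$$\log P_N(\zeta_1,\zeta_2)\sim-(\tau-2)N\log N\qquad\text{whenever}\quad\frac{m_1-1}{m-1}\le\zeta_1<\zeta_2\le\frac{m_1}{m-1}.$$
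In this range the rate does not depend on the width of the window, whereas the Gaussian rate diverges as the window closes.

## 5. Summary and Conclusions

Under (P) or (W), neither the speed $N^2$ nor the cubic onset found in [1] survives. The spectrum can be confined by planting at most one large entry in each column of each data matrix. For every single wall and almost every pair of walls, no other mechanism has a smaller exponent. The two extreme eigenvalues are strongly coupled at this scale: pushing both by a small amount $h$ costs order $\sqrt h$, while pushing either one alone costs order $h$.

We have not proved that $\Psi_-=\Psi$ at every pair of walls. At any exceptional pair, Theorem 1 gives only the two bounds. Asymptotically square data matrices and complex entries are not treated.

## Appendix A. Estimates on the Entries

We prove Lemma 6, splitting the entries by size as in [6]. Write $x_{lj}=\sqrt NX_{lj}$ and $t_N=\sqrt N/\log N$.

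**Large entries.** Under (P), $N\mathcal C(A)$ is binomial with mean $\mu=N^{2-\tau/2+o(1)}$. It exceeds $LN$ with probability at most $(e\mu/LN)^{LN}$.

Under (W), for every $\tau'<\tau$ we have $\mathbb E\exp(\tau'|x|^{2q}1_{|x|>t_N})=1+o(N^{-2})$. Markov's inequality gives the bound $(1+o(1))\exp(-\tau'LN^{1+q})$. This proves (a).

**Intermediate entries.** Let $U$ be the sum of $x_{lj}^2$ over the entries with $\log N<|x_{lj}|\le t_N$. Put $\lambda=N^{-2}v_N\log\log N$. Uniformly in this range, $\lambda x^2$ is $o(1)$ under (P) and $o(|x|^{2q})$ under (W).

The inequality $e^s-1\le se^s$ and dominated convergence give $\mathbb Ee^{\lambda U}\le e^{o(\lambda N^2)}$. So ${\rm Prob}[U>\delta N^2]$ is negligible for every $\delta>0$.

**Small entries.** Replace each $x_{lj}$ of modulus greater than $\log N$ by an independent copy of $x$ conditioned on $|x|\le\log N$. Centre the resulting array and divide it by $\sqrt N$ to obtain $Y$. The entries of $Y$ are i.i.d. and independent of $A$. They have variance $(1+o(1))/N$ and are bounded by $2\log N/\sqrt N$.

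On the event $\mathcal C(A)\le L$ there are at most $LN\log^2N$ large entries, so
$$\|X-A-Y\|_2^2\le CU/N+o(N).$$
For fixed $A$ and $z$, both $g_k$ and $e_k$ are $CN^{-1/2}$-Lipschitz functions of $X$ in Hilbert–Schmidt norm. It therefore suffices to treat $X=A+Y$, uniformly in the deterministic matrix $A$.

Talagrand's inequality [13] states that a convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $t$ with probability at most $4e^{-t^2/16}$. As functions of $Y$, the real and imaginary parts of $Ng_k$ have gradient of norm $O(\sqrt N)$ and Hessian of norm $O(1)$. They become convex after adding $C\|Y\|_2^2$.

These convex functions, and $\|Y\|_2^2$ itself, are $O(\sqrt N\log N)$-Lipschitz on the cube containing $Y$. Hence $g_k$ and $N^{-1}\|Y\|_2^2$ deviate from their means by a fixed $\delta$ with probability at most $\exp(-c_\delta N^2/\log^4N)$, which is negligible. Note that $N^{-1}\mathbb E\|Y\|_2^2\to m$.

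It remains to check the Dyson equation in the mean. Put
$$R=(H(A+Y)-z)^{-1},\qquad\mathcal Y=H(A+Y)-H(A),\qquad\bar K=H(A)-z-\mathbb E\Sigma .$$
Then $\bar K^{-1}-R=\bar K^{-1}(\mathcal Y+\mathbb E\Sigma)R$.

Write $\mathcal Y=\sum Y_{lj}\Delta_{lj}$, where $\Delta_{lj}$ is symmetric with two entries equal to one. For a deterministic $B$ of bounded norm, Taylor expansion in each $Y_{lj}$ gives
$$\mathbb E\,{\rm tr}(B\mathcal YR)=-\frac{1+o(1)}N\sum_{l,j}\mathbb E\,{\rm tr}(B\Delta_{lj}R\Delta_{lj}R)+O(\sqrt N\log N).$$
Moreover $N^{-1}\sum\Delta_{lj}R\Delta_{lj}=\Sigma+O(1/N)$ in operator norm, and $\mathbb E\|\Sigma-\mathbb E\Sigma\|\to0$. Taking $B=\Pi_k\bar K^{-1}$, we obtain
$$\mathbb Eg_k-N^{-1}{\rm tr}\,\Pi_k\bar K^{-1}\to0$$
uniformly in $A$. Together with the concentration of the $g_k$, this proves (b). ∎

## Appendix B. Identities for $\zeta_+$

On $0<c<(m_2-1)/m_1$, the function $F$ of Section 4.2 satisfies
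$$(\log F)'(c)=\frac{-m_1(m_1-1)c^2+2m_1m_2c-m_2(m_2-1)}{c\,(m_2-c(m_1-1))\,(m_2-1-cm_1)} .$$
The only zero in this interval is
$$c_+=\frac{m_2(1-\varrho)}{m_1-1}=\frac{m_2-1}{m_1(1+\varrho)},$$
and $F$ is minimal there. With $b_+=m_2-c_+m_1$, we have
$$m_2-c_+(m_1-1)=\varrho m_2,\qquad m_2-1-c_+m_1=\varrho c_+m_1,\qquad1+c_+=\varrho b_+ .$$
It follows that
$$b_+=\frac m{1+\varrho m_1},\qquad\zeta_+=\frac{m_2}{b_+^2}=\frac{1+c_+/b_+}{1+c_+},\qquad1-\zeta_+=\frac{m_1c_+^2}{b_+^2},$$
$$F(c_+)=\frac{\zeta_+}{1-\zeta_+},\qquad(\log F)''(c_+)=\frac2{\varrho c_+^2}.$$

## References

[1] H. M. Ramli, E. Katzav and I. Pérez Castillo, Spectral properties of the Jacobi ensembles via the Coulomb gas approach, arXiv:1208.2506.

[2] I. M. Johnstone, Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence, *Ann. Statist.* 36 (2008).

[3] S. Wang and Q. Zeng, Lower tail large deviations of the extreme eigenvalue of β-ensembles, arXiv:2611.41242.

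[4] S.-S. Byun, C. Charlier, P. Moreillon and N. Simm, Precise large deviations in geometric last passage percolation, preprint.

[5] X. Han, G. Pan and B. Zhang, The Tracy–Widom law for the largest eigenvalue of F type matrices, *Ann. Statist.* 44 (2016).

[6] C. Bordenave and P. Caputo, A large deviation principle for Wigner matrices without Gaussian tails, *Ann. Probab.* 42 (2014).

[7] B. Groux, Asymptotic freeness for rectangular random matrices and large deviations for sample covariance matrices with sub-Gaussian tails, *Electron. J. Probab.* 22 (2017).

[8] F. Augeri, Large deviations principle for the largest eigenvalue of Wigner matrices without Gaussian tails, *Electron. J. Probab.* 21 (2016).

[9] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[10] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985).

[11] T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, *Geom. Funct. Anal.* 34 (2024).

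[12] J. Alt, L. Erdős and T. Krüger, The Dyson equation with linear self-energy: spectral bands, edges and cusps, *Doc. Math.* 25 (2020).

[13] M. Talagrand, A new look at independence, *Ann. Probab.* 24 (1996).
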